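# Prefix Tuning Meets Weight Tuning: Two Non-linearly Gated Prompts per Layer Emulate Narrower Transformers with Bounded Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompt-based continual learning freezes a transformer and stores each task in a short prefix. Le et al. interpreted the prefix as a set of added experts and proposed a non-linear residual gate, NoRGa, for them. We ask how much of weight training these experts can replace, and whether the gate matters.

Consider a pre-norm backbone of width $d$ with $m\ge6$ heads of dimension $r\ge16$, and almost any frozen attention weights. We prove that NoRGa prefixes of any length $L\ge2$ reproduce a target transformer of depth $D^*$ to arbitrary accuracy, once the backbone has $O(D^*d/\min\{L,r\})$ layers. The target must have width at most $d/20$, at most $m$ heads of dimension below $r$, the same activation as the backbone and the gate, and query–key norm below an explicit threshold set by the backbone. Inputs must avoid $m$ hyperplanes, and prefix entries may be very large. Neither length nor depth depends on the accuracy or on the number of tokens. The approximation includes derivatives in the target's weights, so a reparameterized prefix also follows the target's gradient descent.

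For the widest targets, the depth is optimal up to a constant when $L\le r$, and for every $L$ when $D^*=1$. For GELU networks the gate is essential: with the standard linear gate, no backbone and no fixed prefix length reproduce all single-neuron targets to arbitrary accuracy.

## 1 Introduction

Prompt-based continual learning avoids overwriting old knowledge by leaving the pre-trained weights alone [18, 20]. Each task receives a few key and value vectors in each attention layer [11]. The approach is useful only if these vectors can do the work that training weights would have done.

Le et al. [9] gave this question a concrete form. An attention head is a mixture of experts. Weight tuning changes its experts and scores, whereas prefix tuning keeps them and adds constant experts. They proposed the gate NoRGa for the added experts and studied parameter estimation in one row of one head. They left open how adding experts compares with changing them [9, Appendix G].

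There are reasons to expect a gap. A prefix cannot change the relative attention among the tokens in its own layer [15]. It reads and writes through narrow heads whose projections are frozen. Whatever it writes must also pass through frozen normalization and feed-forward layers. Known universality theorems for prompts either design the backbone or use prompts that grow with the accuracy [7, 14, 16, 19].

We show that, on a deep enough generic backbone, a NoRGa prefix parameter is worth a trainable weight up to a constant factor. This holds for a class of narrower transformers with bounded logits, whose attention patterns are trainable.

**Contributions.**

1. NoRGa prefixes of any length $L\ge2$ emulate this class, including its gradients, at depth $O(D^*d/\min\{L,r\})$ (Theorem 3.2 and Corollary 3.3).
2. For the widest targets, this exchange rate between length and depth is optimal when $L\le r$. No fixed length, however large, brings the depth below a constant times the number of heads (Theorem 4.1).
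3. For GELU networks, the linear gate cannot give such an accuracy-independent guarantee at any depth or length (Theorem 4.2).

**Notation.** We write $e_l$ for coordinate vectors, $\|\cdot\|$ for Euclidean and operator norms, and $A^+$ for the pseudoinverse. For a unit vector $a$, let $\Pi_a=I-aa^\top$. The $C^1$ norm on a compact set bounds a function and all its first derivatives there. Maps of one token act on sequences token by token. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Background and Related Works

**Prefix tuning in a deep backbone.** Let $\nu(x)=x/\sqrt{1+\|x\|^2}$. This is RMS normalization after rescaling the residual stream and absorbing gains into the weights. Throughout,
$$m\ge6,\qquad r\ge16,\qquad d\in\{mr-1,\,mr\}.$$
The case $d=mr-1$ covers LayerNorm without offset, which is RMS normalization on the hyperplane of centered vectors. As in [9], attention projections have no biases. The activation $\sigma$ is GELU, tanh or sigmoid.

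**Definition 2.1 (Prefixed backbone).** The backbone has $D$ blocks acting on tokens $x_1,\dots,x_N\in\mathbb R^d$. Head $h$ of a block has frozen matrices $Q_h,K_h,V_h\in\mathbb R^{r\times d}$ and $O_h\in\mathbb R^{d\times r}$. It also has $L$ trainable pairs $(k_l,v_l)\in\mathbb R^r\times\mathbb R^r$. With $q_i=Q_h\nu(x_i)$, its output at token $i$ is
$$
o_{h,i}=\frac{\sum_{j}e^{q_i^\top K_h\nu(x_j)}V_h\nu(x_j)+\sum_{l}\phi(k_l^\top q_i)\,v_l}{\sum_{j}e^{q_i^\top K_h\nu(x_j)}+\sum_{l}\phi(k_l^\top q_i)},\qquad \phi(t)=e^{t+\alpha\sigma(\tau t)}. \tag{1}
$$
The block performs $x_i\leftarrow x_i+\sum_hO_ho_{h,i}$ and then $x_i\leftarrow x_i+M(\nu(x_i))$. Here $M$ is a frozen $\sigma$-network with one hidden layer of at most $4mr$ neurons. The network outputs $H\nu(x_i)$ for an affine readout $H$. We denote it by $\mathcal F_\omega$, where $\omega=(p,\alpha,\tau,H)$ and $p$ collects all prefixes.

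The function $\phi$ is the NoRGa gate, and $\alpha=0$ gives the usual *linear gate*. One pair $(\alpha,\tau)$ serves all blocks. In [9] the pairs $(k_l,v_l)$ are projections of prompt vectors in $\mathbb R^{mr}$. The stacked projections are generically invertible, so the two descriptions agree. The prefix has $2DLmr$ parameters.

**Definition 2.2 (Targets).** A target $f_\theta$ is a stack of $D^*$ blocks of the same form, without prefix or readout, with all weights $\theta$ trainable. It has width $w\le d/20$ and feed-forward hidden width at most $4d$. It has $m^*\le m$ heads of dimension $r^*<r$, with $m^*r^*\le w$. Its input tokens are $Jx_i$, for a fixed linear map $J:\mathbb R^d\to\mathbb R^w$.

**Expressivity of prompts.** Wang et al. [19] and Petrov et al. [16] construct backbones that become universal approximators when prompted. For sequences, the depth in [16] is linear in $N$ and the prefix grows with the accuracy. Nakada et al. [14] construct a transformer that runs a network described in its prompt. Hsu and Lai [7] treat random frozen weights, for one single-head layer and one input token, with prompt length growing with the accuracy. Liu et al. [13] describe a target transformer through the input embedding of a fixed transformer.

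**Other tuning methods.** Frozen networks can reproduce smaller ones through their normalization layers [4] or through low-rank updates [22]. Those methods multiply or modify the frozen matrices, which a prefix cannot do.

**Borrowed ideas.** The view of a prefix as a token-wise module comes from [6, 16], and large scores are used to suppress frozen tokens in [7, 16]. We also use register programs and small-scale linearization [8], multiplication by finite differences [12], and the isometric dilation of a contraction [5]. The second bound in Theorem 4.1 counts derivatives, as in Hilbert's classical argument on superpositions.

## 3 Non-linear Residual Gates Meet Weight Tuning

### 3.1 The emulation theorem

Normalization bounds the logits of every frozen head. We therefore restrict the target's logits, in terms of an explicit quantity.

**Definition 3.1 (Admissible targets).** Let $g=\lfloor m/6\rfloor$. For $\ell<D$, let $\Gamma_\ell$ be the matrix whose rows are:

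- all rows of $Q_h,K_h,V_h$ for $h\le g$ in block $\ell$;
- the last row of every other query matrix in blocks $\ell$ and $\ell+1$.

Let $\Lambda$ be the smallest singular value among these matrices. A target is *admissible* if, in each of its blocks, the matrix stacking all query and key matrices has norm less than $\Lambda$.

The matrix $\Gamma_\ell$ has at most $5mr/8<d$ rows, so $\Lambda>0$ almost everywhere. Suppose the backbone's entries are i.i.d. centered Gaussians. Then, with probability $1-e^{-\Omega(d)}$, the smallest singular value of $\Gamma_\ell$ is at least a constant fraction of that block's own query–key norm [1]. Admissibility does not restrict the target's value, output or feed-forward weights.

**Theorem 3.2 (Emulation).** *There is an absolute constant $C$ with the following property. Let $L\ge2$ and*
$$D\ \ge\ C\,D^*\,\frac{d}{\min\{L,r\}}.$$
*Let the backbone, the gate and the targets share the activation $\sigma$. For Lebesgue-almost all attention weights of the backbone, and all its feed-forward weights, there is a set $\mathcal U\subset\mathbb R^d$, the complement of $m$ hyperplanes, such that the following holds.*

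*Fix $J$, $N$, a compact set $\mathcal X\subset\mathcal U$, a compact set $\Theta$ of admissible weights for one target architecture, and $\epsilon>0$. Then there are $\alpha,\tau>0$, a readout $H$ and a smooth map $\theta\mapsto p(\theta)$ such that*
$$\big\|\mathcal F_{(p(\theta),\alpha,\tau,H)}(X)-f_\theta(JX)\big\|_{C^1(\Theta\times\mathcal X^N)}\le\epsilon .$$

Appendix A contains the proof. Three features deserve attention.

(i) For $L\le r$ and the smallest permitted depth, the prefix has $O(D^*d^2)$ parameters. This is the order of the parameter count of the widest targets. It does not depend on $\epsilon$, $N$ or $\Theta$.

(ii) The scalars $\alpha,\tau$ and the readout are common to all targets in $\Theta$. This agrees with the practice in [9] of freezing $\alpha$ and $\tau$ across tasks.

(iii) Every admissible attention pattern is reproduced. Thus the single-layer obstruction of [15] does not persist through depth.

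### 3.2 Consequences for learning

Prefixes are commonly trained through a reparameterization [10, 11]. The map $p(\theta)$ is one under which prefix tuning follows weight tuning.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $\mathcal L_0,\dots,\mathcal L_{T-1}$ be $C^1$ functions of $\theta$ and of the outputs on finitely many inputs in $\mathcal X^N$. Suppose that the target's iterates $\theta_{j+1}=\theta_j-\gamma_j\nabla_\theta\mathcal L_j$ lie in the interior of $\Theta$. Run the same steps from $\theta_0$ with the prefixed backbone in place of $f_\theta$. As $\epsilon\to0$, the iterates and outputs converge to those of the target.*

*Proof.* By the chain rule and Theorem 3.2, each gradient field converges uniformly on $\Theta$ to the continuous gradient field of the target. Induct on $j$. ∎

The losses may come from successive tasks and may include replay terms or penalties. Alternatively, one can store a separate prefix for each task. Given the task identity, each task then retains the predictions of its own trained target, up to $\epsilon$.

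Sample complexity transfers as well. For a 1-Lipschitz loss and inputs in $\mathcal X^N$, the empirical and population risks of the two models differ by at most $\epsilon$, uniformly on $\Theta$.

### 3.3 Outline of the construction

Put $s=\min\{L,r\}-1$. Adding a large constant vector to every token makes normalization almost linear and the frozen feed-forward layer almost constant. Each head can then apply a rank-$s$ linear map to its own query.

The heads of one layer can jointly place any $s$ linear functions of the state into the query of one head of the next layer. That head applies the gate and writes $s$ new features. Repeating this gives a dense layer in $O(d/s)$ blocks.

For attention, we embed the target's normalized token isometrically into the backbone, so that frozen heads see exactly the target's queries and keys. The frozen feed-forward layers then add an unwanted term as large as the attention output. The gate lets us recompute this term and subtract it.

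## 4 Optimality and the Role of the Gate

In this section, $\mathcal X$ is any compact set with non-empty interior, $J$ is onto, and $N\ge1$. A backbone *emulates* a target $f$ at length $L$ if
$$\inf_\omega\ \sup_{X\in\mathcal X^N}\|\mathcal F_\omega(X)-f(JX)\|=0 .$$
This asks less than Theorem 3.2 provides: derivatives are not required, and $\alpha,\tau,H$ may depend on the target. Both results below hold for every choice of frozen weights.

### 4.1 Depth and length

**Theorem 4.1.** *Let $4\le w\le d/20$. Suppose a backbone of depth $D$ emulates, at length $L$, every target of depth $D^*$, width $w$ and hidden width $4d$ whose attention weights are zero. Then*
$$DL\ge D^*w\qquad\text{and}\qquad D\ge\frac{w^2}{3m(r+1)^2}.$$

See Appendix B.1. For $w=\lfloor d/20\rfloor$, the bounds read $D=\Omega(D^*d/L)$ and $D=\Omega(m)$. Hence the least sufficient depth is
$$\Theta\big(D^*d/\min\{L,r\}\big)$$
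whenever $2\le L\le r$, and for every $L\ge2$ when $D^*=1$.

### 4.2 The linear gate

**Theorem 4.2.** *Let the backbone and the targets use GELU. Let the gate be linear, or NoRGa with tanh or sigmoid. For every backbone, of any depth, and every $L$, there is a one-block target with zero attention weights and a single neuron that is not emulated at length $L$.*

See Appendix B.2. Such a target is admissible whenever $\Lambda>0$. So on a sufficiently deep generic backbone, with $\mathcal X\subset\mathcal U$, two GELU-gated prompts per layer emulate it.

The separation concerns models of bounded size. If the depth may grow with $\epsilon$ and $\Theta$, the linear gate also suffices (Remark A.9).

## 5 Conclusion

On a generic deep backbone, added experts can replace the training of a narrower transformer with bounded logits, at optimal parameter cost for the widest such targets. For GELU networks, the non-linear gate is what makes this cost independent of the accuracy.

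Several limits remain. We give no bound on the size of the prefix entries, and the constant $C$ is far too large to say anything about a twelve-layer model. We have not shown that the logit restriction is necessary. When both $L/r$ and $D^*$ are large, our depth bounds do not match. Corollary 3.3 concerns our reparameterization, not direct descent on the prefix entries. Finally, we do not address task-identity inference.

## References

[1] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

[2] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[3] L. van den Dries, A. Macintyre, D. Marker. Logarithmic-exponential power series. *J. London Math. Soc.* 56, 1997.

[4] A. Giannou, S. Rajput, D. Papailiopoulos. The expressive power of tuning only the normalization layers. COLT, 2023.

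[5] P. Halmos. Normal dilations and extensions of operators. *Summa Brasil. Math.* 2, 1950.

[6] J. He, C. Zhou, X. Ma, T. Berg-Kirkpatrick, G. Neubig. Towards a unified view of parameter-efficient transfer learning. ICLR, 2022.

[7] A. Hsu, R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.

[8] P. Kidger, T. Lyons. Universal approximation with deep narrow networks. COLT, 2020.

[9] M. Le, A. Nguyen, H. Nguyen, T. Nguyen, T. Pham, L. V. Ngo, N. Ho. Mixture of experts meets prompt-based continual learning. NeurIPS, 2024. arXiv:2405.14124.

[10] M. Le, C. Nguyen, H. Nguyen, Q. Tran, T. Le, N. Ho. Revisiting prefix-tuning: statistical benefits of reparameterization among prompts. ICLR, 2025.

[11] X. L. Li, P. Liang. Prefix-tuning: optimizing continuous prompts for generation. ACL, 2021.

[12] H. Lin, M. Tegmark, D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.* 168, 2017.

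[13] J. Liu, A. Andoni, D. Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.

[14] R. Nakada, W. Ji, T. Cai, J. Zou, L. Zhang. A theoretical framework for prompt engineering: approximating smooth functions with transformer prompts. arXiv:2503.20561, 2025.

[15] A. Petrov, P. Torr, A. Bibi. When do prompting and prefix-tuning work? A theory of capabilities and limitations. ICLR, 2024.

[16] A. Petrov, P. Torr, A. Bibi. Prompting a pretrained transformer can be a universal approximator. ICML, 2024.

[17] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.

[18] L. Wang et al. Hierarchical decomposition of prompt-based continual learning: rethinking obscured sub-optimality. NeurIPS, 2023.

[19] Y. Wang, J. Chauhan, W. Wang, C.-J. Hsieh. Universality and limitations of prompt tuning. NeurIPS, 2023.

[20] Z. Wang et al. DualPrompt: complementary prompting for rehearsal-free continual learning. ECCV, 2022.

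[21] A. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Math.* 5, 1999.

[22] Y. Zeng, K. Lee. The expressive power of low-rank adaptation. ICLR, 2024.

---

# Supplement

Appendix A proves Theorem 3.2. Appendix B proves the two negative results.

## A Proof of Theorem 3.2

Let $s=\min\{L,r\}-1$ and $n=\lfloor d/3\rfloor$. Note that $d\ge95$. Until Section A.4, $\alpha\ge0$ and $\tau>0$ are fixed and arbitrary.

"Smooth" coefficients are smooth functions of $\theta$ near $\Theta$. All limits are in $C^1$, jointly in $\theta$ and the tokens, on compact sets.

We discard a null set of weights so that, in every block, each $Q_h$ has rank $r$. We may also assume that the stacked matrix $Q\in\mathbb R^{mr\times d}$ and $O=[O_1,\dots,O_m]$ have rank $d$.

### A.1 Elementary steps

*Stage* $\ell$ consists of the feed-forward layer of block $\ell-1$, if there is one, followed by the attention layer of block $\ell$. A *window* is a run of consecutive stages.

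**Definition A.1.** A window *realizes* a smooth map $\Psi(\theta,X)$ on a compact set $\mathcal D$ if the following holds. For every $\eta>0$ there is an input offset $c\in\mathbb R^d$ such that, for every output offset $c'\in\mathbb R^d$, some smooth prefixes give
$$\|\mathrm{Window}(X+c)-c'-\Psi(\theta,X)\|_{C^1(\mathcal D)}\le\eta .$$
If no set is specified, we mean every compact set.

Limits of realized maps are realized. Realized maps also compose. Indeed, suppose one window realizes $\Psi_1$ on $\mathcal D$, and the next realizes $\Psi_2$ on a compact neighborhood of the image. The second window's input offset does not depend on $c'$. Use it as the first window's output offset. The offsets cancel exactly, and the chain rule gives convergence to $\Psi_2\circ\Psi_1$.

**Lemma A.2 (One head).** *Let $\gamma\in\mathbb R^r$, and let a head's input range over a compact set on which $\gamma^\top q_i>0$ for all $i$. Its output can be made arbitrarily $C^1$-close to either of:*

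*(a) its output without a prefix;*

*(b) $v+\sum_{l=1}^sv_lk_l^\top q_i$, for any smooth $v,v_l,k_l$.*

*If we only have $\gamma^\top q_i\ne0$, it can be made arbitrarily close to (c) any constant.*

*Proof.* As $t\to\pm\infty$, $\log\phi(t)$ is an affine function of slope at least $1$, plus a remainder. The remainder and its derivative decay exponentially. Let $\kappa$ be the slope at $+\infty$.

For (a), use keys $-\beta\gamma$ and zero values, and let $\beta\to\infty$. For (c), use both keys $\pm\beta\gamma$ and give all prompts the desired value. In each case the unwanted terms in (1) have exponentially small relative weight, and differentiation costs only a factor $O(\beta)$.

For (b), index the prompts by $0,\dots,L-1$. Set $k_0=0$, and $k_l=v_l=0$ for $l>s$. Give prompt $l$ the key $\beta\gamma+\delta k_l$. Give it the value $v+\frac{L}{\kappa\delta}v_l$ if $l\ge1$, and $v-\frac{L}{\kappa\delta}\sum_{l\ge1}v_l$ if $l=0$. As $\beta\to\infty$, the output tends to
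$$v+\frac{L}{\kappa\delta}\cdot\frac{\sum_{l\ge1}(e^{\kappa\delta k_l^\top q_i}-1)v_l}{\sum_{l\ge0}e^{\kappa\delta k_l^\top q_i}} .$$
Now let $\delta\to0$. ∎

For a unit vector $a$ and a frozen feed-forward map $M$, Taylor expansion gives, as $R\to\infty$,
$$M(\nu(Ra+x))\to M(a),\qquad R\,(\nu(Ra+x)-a)\to\Pi_ax. \tag{2}$$

**Lemma A.3 (Affine step).** *Let $a$ be a unit vector. A stage realizes*
$$x\mapsto\Big(I+\sum_hO_hB_hQ_h\Pi_a\Big)x+b$$
*whenever $b$ is smooth and each $B_h$ is a sum of at most $s$ rank-one matrices with smooth factors.*

*Proof.* By taking limits in $a$, we may assume $Q_ha\ne0$ for all $h$. Use the input offset $Ra-M(a)$. By (2), the attention layer receives $Ra+x+o(1)$, and its queries satisfy $R(q-Q_ha)\to Q_h\Pi_ax$.

Fix $R$ large, so that $(Q_ha)^\top q>0$. Given $c'$, choose smooth $b_h$ with $\sum_hO_hb_h=c'+b-Ra$. By Lemma A.2(b), head $h$ can output $b_h+RB_h(q-Q_ha)$ to any accuracy. ∎

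In particular, a stage realizes the identity.

**Lemma A.4 (Gated step).** *Take two consecutive stages and $s'\le s$. In the first stage, let $F$ consist of the first $s'$ rows of $Q_1$, and $G$ of the first $s'$ columns of $O_1$. For every $\lambda\in\mathbb R$ and $\psi\in\{\mathrm{id},\phi\}$, the two stages realize $x\mapsto x+G\psi(\lambda Fx)$.*

*Proof.* Since $s'<r$, no query matrix vanishes on $\ker F$. Choose a unit $a\in\ker F$ on which all query matrices of both stages are non-zero. Then $F\Pi_a=F$, so the case $\psi=\mathrm{id}$ follows from Lemma A.3.

For $\psi=\phi$, use the input offset $Ra-M(a)$. In the first stage, let the heads $h\ge2$ output zero, by Lemma A.2(c). Put $\gamma=Q_1a$ and $\rho=(L-s')\phi(\beta\|\gamma\|^2)$. Give head 1 the pairs $(R\lambda e_l,\rho e_l)$ for $l\le s'$, and $L-s'\ge1$ copies of $(\beta\gamma,0)$.

By (2), as $R\to\infty$ its output tends to
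$$\frac{c_1+\rho\sum_{l\le s'}\phi(\lambda(Fx)_l)\,e_l}{c_2+\rho+\sum_{l\le s'}\phi(\lambda(Fx)_l)},$$
where $c_1,c_2$ depend on neither $x$ nor $\beta$. As $\beta\to\infty$, this tends to $\sum_l\phi(\lambda(Fx)_l)e_l$.

Choose $\beta$ and then $R$. The first stage now outputs $Ra+x+G\phi(\lambda Fx)$ up to a small error. The next feed-forward layer $M'$ adds $M'(a)+o(1)$. By Lemma A.2(c), the second stage's heads can add $c'-Ra-M'(a)$. ∎

### A.2 Dense layers from narrow heads

Write $Q^+=[(Q^+)_1,\dots,(Q^+)_m]$, and let $(O^+)_h$ be the row blocks of $O^+$. Then $\sum_h(Q^+)_hQ_h=I=\sum_hO_h(O^+)_h$.

Fix a unit vector $a$ and $s'\le s$. For $Z\in\mathbb R^{d\times s'}$ and $F,\Xi\in\mathbb R^{s'\times d}$, define
$$A^{\rm col}(Z)=I-\sum_hO_h(O^+)_h\,Z\,(Q_h\Pi_aZ)^+Q_h\Pi_a,$$
$$A^{\rm row}(F,\Xi)=I+\sum_hO_h(FO_h)^+(\Xi-F)(Q^+)_hQ_h\Pi_a .$$
We use these only when the inverted matrices have rank $s'$. They are then rational in the weights, they fix $a$, and Lemma A.3 realizes them. Moreover,
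$$A^{\rm col}(Z)Z=0,\qquad\text{and}\qquad FA^{\rm row}(F,\Xi)=\Xi\Pi_a\ \text{ if }Fa=0. \tag{3}$$

If $FZ=I$ and $Fa=0$, direct substitution gives
$$A^{\rm col}(Z)=I-ZF\ \text{ when all }Q_h=\begin{bmatrix}F\\0\end{bmatrix},\qquad A^{\rm row}(F,0)=I-ZF\ \text{ when all }O_h=[Z,\,0]. \tag{4}$$
Here $O$ in the first case, and $Q$ in the second, is any matrix of rank $d$.

A rational matrix function that is defined and has full column rank at one point has these properties almost everywhere. We use (4) to supply such points. All auxiliary choices below can be made semialgebraically in the weights, so we may apply Fubini's theorem one stage at a time.

**Lemma A.5 (Projections).** *Let $\mathbb R^d=\mathcal C\oplus\mathcal K$ with $\mathcal C\ne0$, and let $\mathcal V$ be a subspace with $\mathcal V\cap\mathcal K=0$. For almost all weights, a window of $\lceil\dim\mathcal K/s\rceil$ stages realizes matrices $P$ and $P'$ that are injective on $\mathcal V$ and satisfy $P\mathcal K=0$ and $\operatorname{range}P'\subseteq\mathcal C$.*

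*Proof.* Choose a unit $a\in\mathcal C$. Split a basis of $\mathcal K$ into matrices $Z_1,\dots,Z_u$ with at most $s$ columns each. Let $F_j$ vanish on $\mathcal C$ and satisfy $F_iZ_j=\delta_{ij}I$.

For $P$, let stage $j$ realize $A_j=A^{\rm col}(A_{j-1}\cdots A_1Z_j)$. By (3), $P=A_u\cdots A_1$ kills every $Z_j$.

For $P'$, work backwards with $A_j=A^{\rm row}(F_jA_u\cdots A_{j+1},0)$. Each $A_i$ fixes $a$, so (3) applies. Hence $P'=A_u\cdots A_1$ satisfies $F_jP'=0$ for every $j$.

At the weights in (4), induction gives $A_j=I-Z_jF_j$ in both constructions. The product is then the projection onto $\mathcal C$ along $\mathcal K$, which is injective on $\mathcal V$. So the same injectivity holds almost everywhere. ∎

**Lemma A.6 (Writing features).** *Let $E\in\mathbb R^{d\times n_1}$ have full column rank, and let $n_1+n_2<d$. For almost all weights of a window of $3\lceil n_2/s\rceil$ stages, there is a matrix $[\widehat E,\widehat G]\in\mathbb R^{d\times(n_1+n_2)}$ of full column rank with the following property. For all smooth $W,b$ and $\psi\in\{\mathrm{id},\phi\}$, the window realizes a map that sends*
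$$Ez\ \mapsto\ \widehat Ez+\widehat G\,\psi(Wz+b).$$

*Proof.* We write $s'\le s$ features in each round of three stages. Before a round, the state is $E_0$ applied to the vector consisting of $z$ and the features already written. The matrix $E_0$ has full column rank and depends only on earlier weights. Let $\mathcal V$ be its range.

Take $F,G$ from Lemma A.4 for the round's last two stages. Generically $FG$ is invertible. Since $\dim\mathcal V+s'<d$, there is a unit $a\in\ker F\cap\mathcal V^\perp$.

For smooth $\Xi,b_0$ and $\delta>0$, let the first stage realize
$$x\mapsto A^{\rm row}(F,\delta\Xi)x+\delta F^+b_0.$$
By (3), applying $F$ to the result gives $\delta(\Xi\Pi_ax+b_0)$. Follow this by Lemma A.4 with $\lambda=1/\delta$, and let $\delta\to0$. The round realizes
$$x\mapsto Px+G\,\psi(\Xi\Pi_ax+b_0),\qquad P=A^{\rm row}(F,0).$$
On $\mathcal V$ we have $\Pi_ax=x$, and $z$ is a linear function of $x$. So $\Xi$ and $b_0$ can produce the next $s'$ coordinates of $Wz+b$.

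It remains to check that $[PE_0,G]$ has full column rank. Choose $Z$ with $FZ=I$ whose range meets $\mathcal V$ trivially. By (4), $P$ is injective on $\mathcal V$ for almost all weights of the first stage. Finally, $FP=0$ and $FG$ is invertible, so the columns of $G$ are independent of the range of $P$. ∎

**Lemma A.7 (Dense affine maps).** *For almost all weights, a window of $O(d/s)$ stages realizes every map $x\mapsto T_2WT_1x+b$, where $T_1\in\mathbb R^{n\times d}$ and $T_2\in\mathbb R^{d\times n}$ are constant and $W,b$ are smooth.*

*Proof.* It suffices to treat one pair $T_1,T_2$ of rank $n$ with rational entries. Countably many null sets then cover all such pairs, and the others follow by limits.

Apply Lemma A.5 with $\mathcal K=\ker T_1$ and $\mathcal V=\mathcal C$ a complement. This gives $P=ET_1$ with $E$ of full column rank. Put $z=T_1x$. Lemma A.6, with $n_1=n_2=n$ and $\psi=\mathrm{id}$, produces $(\widehat E+\widehat GW')z$ for any smooth $W'$.

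Apply Lemma A.5 again, with $\mathcal C=\operatorname{range}T_2$, $\mathcal V=\operatorname{range}\widehat G$, and $\mathcal K$ a common complement of the two. The resulting $P'$ has range in $\mathcal C$, and $P'\widehat G$ maps onto $\mathcal C$. Taking
$$W'=(P'\widehat G)^+(T_2W-P'\widehat E)$$
gives the output $T_2Wz$. One more stage adds $b$. ∎

### A.3 Neurons, normalization and attention

Each token stores a *memory* $\mu=(z,t)\in\mathbb R^w\times\mathbb R^{w+1}$ in its first $2w+1$ coordinates, with zeros elsewhere. Write $\bar t$ for the first $w$ coordinates of $t$. For a target head, put
$$\mathrm{Att}^*_h(y)_i=\sum_j\operatorname{softmax}_j\big((Q_h^*y_i)^\top K_h^*y_j\big)\,V_h^*y_j,$$
and define $\mathrm{Att}_h$ likewise for a backbone head.

**Lemma A.8 (Instructions).** *For almost all weights, each of the following operations on memories is realized by a window of $O(d/s)$ stages.*

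*(N) $\mu\mapsto\mu+U\phi(W\mu+b)+b'$, with smooth coefficients and at most $d/5$ neurons.*

*(S) $(z,t)\mapsto\big(z,\,(0,(1+\|z\|^2)^{-1/2})\big)$.*

*(T) For a set $\mathcal H$ of at most $g$ heads of one target block, a map defined when all $t_i\ne0$. It fixes $t$, and when all $\|t_i\|=1$ it acts by*
$$z_i\mapsto z_i+\sum_{h\in\mathcal H}O_h^*\mathrm{Att}_h^*(\bar t)_i+\mathcal E_\theta(t_i).$$
*Here $\mathcal E_\theta$ is a $\sigma$-network with one hidden layer of at most $10d$ neurons and smooth weights.*

*The maps in (S) and (T) do not depend on $\alpha$ or $\tau$.*

*Proof.* For (N), note that $2w+1+d/5\le n$. Lemma A.6 writes $\phi(W\mu+b)$ alongside $\mu$, and Lemma A.7 forms the required affine combination.

For (S) and (T), we use an encoding window from Lemma A.7, then two stages $\ell,\ell+1$, then a decoding window from Lemma A.7.

**Step 1: Subspaces.** Put $\Gamma=\Gamma_\ell$ and let $\mathcal R$ be its row space. Let $\mathcal S$ be the range of $[O_1,\dots,O_g]$ in stage $\ell$. Generically $\dim\mathcal S=gr$ and $\mathcal S\cap\mathcal R=0$. The space $\mathcal N=(\mathcal R+\mathcal S)^\perp$ has dimension at least
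$$d-\Big(\tfrac58+\tfrac16\Big)(d+1)\ \ge\ 3w+2 .$$
Choose $Y\in\mathbb R^{d\times(w+1)}$ and $E\in\mathbb R^{d\times(2w+1)}$ whose columns together are orthonormal in $\mathcal N$. Let $\pi$ be the linear map that vanishes on $\mathcal R+\mathcal N$ and satisfies $\pi[O_1,\dots,O_g]=I$.

The last rows $\xi^\top$ of the $2m$ query matrices in the two stages are all rows of $\Gamma$. Choose $y_0\in\mathcal R$ with $\xi^\top y_0=1$ for each of them.

**Step 2: The two middle stages.** Suppose they receive, with offset zero, tokens
$$x_i=Ry_i+SE\mu_i .$$
Here $y_i\in\mathcal R+\operatorname{range}Y$ depends smoothly on $(\theta,\mu_i)$, and $\xi^\top y_i>0$ for all $\xi$.

Fix $S$. For large $R$, the last coordinate of every query in both stages is positive, also in a neighborhood of these inputs. So Lemma A.2 applies with $\gamma=e_r$. The second stage's heads add the output offset. The first stage's heads add a term $\Delta_i$, which we choose below.

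Let $M,M'$ be the two frozen feed-forward maps and $\hat y_i=y_i/\|y_i\|$. Since $\nu(Ry_i+\text{bounded})\to\hat y_i$, the realized output $x_i'$ satisfies
$$x_i'-x_i-\Delta_i\ \to\ (M+M')(\hat y_i)\qquad(R\to\infty). \tag{5}$$
We will have $\Delta_i\in\mathcal S$. The identities $E^\top x_i=S\mu_i$ and $\pi x_i=0$ hold exactly. Therefore $E^\top x_i'/S\to\mu_i$ when $R\to\infty$ and then $S\to\infty$.

**Step 3: Proof of (S).** Take $y=Y(z,0)+y_0/\|y_0\|$. Then $\|y\|^2=1+\|z\|^2$ and $\xi^\top y=1/\|y_0\|$.

Let head 1 output $Se_1e_r^\top q$, by Lemma A.2(b), and let the other heads output zero. By (5), in the same iterated limit,
$$\|y_0\|\,(\pi x')_1/S\ \to\ (1+\|z\|^2)^{-1/2}.$$
The decoder stores this number in the last coordinate of $t$, clears $\bar t$, and restores $z$.

**Step 4: Proof of (T).** Match the heads of $\mathcal H$ with distinct frozen heads $h\le g$. Let $\iota:\mathbb R^{r^*}\to\mathbb R^r$ pad with zeros. For a constant $\delta>0$, define $T_\theta\in\mathbb R^{d\times(w+1)}$ as the minimum-norm solution of
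$$Q_hT_\theta t=\iota Q_h^*\bar t,\qquad K_hT_\theta t=\iota K_h^*\bar t,\qquad V_hT_\theta t=\delta\,\iota V_h^*\bar t$$
for all $t$ and all matched heads, with every other row of $\Gamma T_\theta$ equal to zero.

Since $r^*<r$, we have $\xi^\top T_\theta=0$ for every $\xi$. By admissibility and compactness, we can fix $\delta$ so small that $\|T_\theta\|<1$ near $\Theta$. The range of $T_\theta$ lies in a fixed subspace of $\mathcal R$ of dimension at most $3m^*r^*\le3w$. The matrix
$$Y_\theta=T_\theta+Y(I-T_\theta^\top T_\theta)^{1/2}$$
is smooth in $\theta$. It satisfies $Y_\theta^\top Y_\theta=I$ and $\Gamma Y_\theta=\Gamma T_\theta$.

Take $y=Y_\theta t+\zeta y_0$ with $\zeta>0$, so that $\xi^\top y=\zeta$. The linear part of the encoder has range in a fixed subspace of dimension at most $3w+(w+1)+(2w+1)\le n$. So Lemma A.7 applies to it.

Let the heads $h\le g$ behave as if they had no prefix, by Lemma A.2(a), and let the others output zero. Then $\Delta_i\to\sum_{h\le g}O_h\mathrm{Att}_h(\hat y)_i$ as $R\to\infty$.

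Let $\pi_h$ be the first $r^*$ rows of the $h$-th block of $\pi$. The decoder restores the memory and adds $\delta^{-1}\sum_{h\in\mathcal H}O_h^*\pi_hx_i'$ to $z_i$. It reads at most $3w+1$ fixed linear functions, so Lemma A.7 applies again.

Let $R\to\infty$, then $S\to\infty$, then $\zeta\to0$. We obtain $\hat y_i\to Y_\theta t_i/\|t_i\|$. When all $\|t_i\|=1$, each matched head sees exactly the target's logits, and $\delta$ times its values. By (5), the limit is the map in (T), with
$$\mathcal E_\theta(t)=\delta^{-1}\sum_{h\in\mathcal H}O_h^*\pi_h\,(M+M')(Y_\theta t).$$
This network has at most $8mr\le10d$ neurons. ∎

### A.4 Completion of the proof

**Step 1: A program for the target.** For the moment, allow instruction (N) with $\sigma$ in place of $\phi$. Choose $b$ with $\sigma''(b)\ne0$. As $\delta\to0$,
$$\frac{\sigma(b+\delta u+\delta v)-\sigma(b+\delta u)-\sigma(b+\delta v)+\sigma(b)}{\delta^2\sigma''(b)}\ \to\ uv. \tag{6}$$
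Thus (S), followed by one instruction (N) with $3w$ neurons, sets $t=(z,1)/\sqrt{1+\|z\|^2}$ in the limit. Call this *normalizing*. Afterwards $\|t\|=1$ and $\bar t=\nu(z)$.

One target block is now computed as follows.

1. Normalize.
2. Split the heads into at most $\lceil m/g\rceil\le11$ groups of size at most $g$. For each group, apply (T), and then subtract $\mathcal E_\theta(t)$ from $z$ using $O(1)$ instructions (N).
3. Normalize again.
4. Add the target's feed-forward output, evaluated at $\bar t$, to $z$, using $O(1)$ instructions (N).

Items 2 and 4 read $t$ and write only $z$, so splitting them into batches does not change the result. Hence $f_\theta$ is a $C^1$ limit of programs with $O(D^*)$ instructions and a fixed schedule of instruction types. Fix $\delta$ in (6) so that the error is at most $\epsilon/4$.

**Step 2: Choosing the gate.** With $\tau=\alpha^{-2}$,
$$\frac{\phi(u/\tau)-1}{\alpha}=\frac{e^{\alpha^2u+\alpha\sigma(u)}-1}{\alpha}\ \to\ \sigma(u)\qquad(\alpha\to0).$$
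Replace $\sigma$ by the left side in every instruction (N). Each then has the form in Lemma A.8. The instructions (S) and (T) are unchanged. Fix one small $\alpha$ so that the whole program moves by at most $\epsilon/4$.

**Step 3: Input and output.** Let $\mathcal U$ be the set of $x$ at which the last coordinate of $Q_hx$ is non-zero for every head of block 1. By Lemma A.2(c), stage 1 realizes the identity on $\mathcal X^N$ with input offset zero. Lemma A.7 then creates the memory $(Jx,0)$. Lemma A.8 realizes the program, and any remaining stages realize the identity. This uses $O(D^*d/s)$ stages, and $s\ge\min\{L,r\}/2$.

Only the last feed-forward map $M$ and the readout remain. Take $a=e_d$, the final output offset $Ra-M(a)$, and $H=R\,[I_w,0]$. By (2), the readout converges to $z$ as $R\to\infty$. Fix $R$ so that this error is at most $\epsilon/4$. Then realize the program accurately enough that the total error is at most $\epsilon$.

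The null sets we discarded involve only attention weights. They do not depend on $J,N,\mathcal X,\Theta$ or $\epsilon$. ∎

**Remark A.9.** Lemma A.8 also holds for $\alpha=0$, where $\phi=\exp$. On a compact interval, $\sigma$ is a $C^1$ limit of exponential sums [17, Theorem 4.1]. Using such sums in Step 2 proves the approximation for the linear gate, with a number of instructions that depends on $\epsilon$ and $\Theta$.

## B Proofs of the Negative Results

We use the following published facts.

**(F1)** The real field with $\exp$ and the error function is o-minimal [21]. In an o-minimal structure, definable maps do not increase dimension, and a definable set has the same dimension as its closure. In a definable family of $C^1$ functions on an interval, the number of intervals of monotonicity is uniformly bounded [2, Chapters 3–4].

**(F2)** For smooth non-polynomial $\sigma$, the functions $u\mapsto\sigma(a^\top u+b)$ span a subspace that is $C^1$-dense on compact sets [17, Theorem 4.1].

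**(F3)** The error function on $\mathbb R$ is not definable in $\mathbb R_{\rm an,exp}$, the real field with $\exp$ and all analytic functions restricted to compact boxes [3].

Choose a cube $\mathcal B\subset\mathbb R^w$ and an affine map $x:\mathcal B\to\mathcal X$ with $Jx(z)=z$. Feed the backbone $N$ copies of $x(z)$, and write $\mathcal F_\omega(z)$ for the common output token. The family $\mathcal F_\omega$ is definable in the structure of (F1).

A *neuron* is a function $z\mapsto\sigma(a^\top\nu(z)+b)$. Since $\nu$ is a diffeomorphism onto the open unit ball, (F2) has two consequences. At any distinct points $z_1,\dots,z_u\in\mathcal B$, the vectors of neuron values span $\mathbb R^u$. The vectors of neuron gradients span $\mathbb R^{uw}$.

### B.1 Proof of Theorem 4.1

**Step 1: The bound on $DL$.** Let $u=4dD^*$. Choose distinct points $z_i$ and neurons $g_j$, for $i,j\le u$, such that the matrix $(g_j(z_i))$ is invertible. Put $4d$ of these neurons in each target block, with outer weights $U_j\in\mathbb R^w$. Then
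$$f_U(z)=z+\sum_jU_jg_j(z)+O(\|U\|^2).$$
By the inverse function theorem, the tuples $(f_U(z_i))_i$ fill an open subset of $\mathbb R^{uw}$.

By hypothesis, these tuples lie in the closure of $\{(\mathcal F_\omega(z_i))_i\}$. Counting the coordinates of $\omega$ and using (F1),
$$2DLmr+w(d+1)+2\ \ge\ 4dD^*w .$$
Since $mr\le d+1$ and $d\ge95$, this implies $DL\ge D^*w$.

**Step 2: Uniform approximation controls derivatives.** Suppose $\mathcal F_{\omega_j}\to f$ uniformly on $\mathcal B$ for a target $f$. By (F1), each coordinate of $\mathcal F_\omega-f$ has boundedly many intervals of monotonicity on each axis-parallel segment. Its variation along the segment is therefore at most a constant times its supremum.

Integrating over the other coordinates gives $\nabla\mathcal F_{\omega_j}\to\nabla f$ in $L^1(\mathcal B)$. Along a subsequence, the convergence holds almost everywhere.

**Step 3: Counting derivatives.** In (1), the prefix of a head enters only through the function
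$$q\mapsto\Big(\sum_l\phi(k_l^\top q)v_l,\ \sum_l\phi(k_l^\top q)\Big)\in\mathbb R^{r+1}.$$
Its value and Jacobian at one query consist of $(r+1)^2$ numbers, whatever $L$ is. On constant sequences, each head sees only one query. By the chain rule, $\nabla\mathcal F_\omega(z)$ is a fixed definable function of $z$, $H$, and $Dm(r+1)^2$ such numbers.

Let $u=\lfloor4d/w\rfloor\ge3d/w$. The definable set
$$\mathcal J=\big\{(z_i,\nabla\mathcal F_\omega(z_i))_{i\le u}:\ z_i\in\mathcal B,\ \omega\big\}$$
therefore has dimension at most $uw+uDm(r+1)^2+w(d+1)$. By Step 2, its closure contains $(z_i,\nabla f(z_i))_i$ for every emulated target $f$ and almost all $(z_i)_i$. By continuity, this holds for all $(z_i)_i$.

Fix distinct points $z_i$, and choose $uw\le4d$ neurons whose gradients there form a basis of $\mathbb R^{uw}$. Put them in one target block and set the other blocks to zero. As the outer weights vary, $(\nabla f(z_i))_i$ takes every value in $\mathbb R^{uw^2}$. Hence
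$$w^2\le w+Dm(r+1)^2+\frac{w^2(d+1)}{3d}.$$
Since $w\ge4$ and $d\ge95$, we conclude that $Dm(r+1)^2\ge w^2/3$. ∎

### B.2 Proof of Theorem 4.2

Recall that $\mathrm{GELU}(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function. Its derivative $\Phi'$ is definable using $\exp$.

**Step 1: Definability of the backbone.** The frozen feed-forward maps are analytic, and are evaluated only in the unit ball. They are therefore restricted analytic functions. Normalization is semialgebraic, and each gate in the theorem is built from $\exp$ and field operations. So $(\omega,z)\mapsto\mathcal F_\omega(z)$ is definable in $\mathbb R_{\rm an,exp}$.

**Step 2: A family approximating $\Phi$.** Suppose, for a contradiction, that every single-neuron target is emulated. Take a segment in $\mathcal B$ parallel to $e_1$. The coordinate $\nu(z)_1$ is strictly increasing along it.

For $A>1$, choose $\lambda_A,b_A$ so that $t=\lambda_A\nu(z)_1+b_A$ maps this segment onto $[1,A]$. Its inverse $z_A(t)$ is semialgebraic in $(A,t)$. The family
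$$G_{\omega,A}(t)=\frac{\mathcal F_\omega(z_A(t))_1-z_A(t)_1}{t},\qquad 1\le t\le A,$$
is definable in $\mathbb R_{\rm an,exp}$. By assumption, the target $z\mapsto z+e_1\,\mathrm{GELU}(\lambda_A\nu(z)_1+b_A)$ is emulated. Hence $\Phi$ is a uniform limit of the functions $G_{\omega,A}$ on $[1,A]$.

**Step 3: Defining $\Phi$.** Consider the following first-order statement about $(A,y)$. For every $\delta\in(0,1)$ there is $\omega$ such that $G=G_{\omega,A}$ satisfies
$$|G(1)-\Phi(1)|\le\delta,\qquad |G(A)-y|\le\delta,$$
and
$$|G(t')-G(t)-(t'-t)\Phi'(t)|\le\delta^2\quad\text{whenever }1\le t\le t'\le\min\{t+\delta,A\}.$$

Since $|\Phi''|\le1/4$, the function $\Phi$ itself satisfies the last inequality with $\delta^2/8$ on the right. By Step 2, the statement therefore holds when $y=\Phi(A)$.

Conversely, suppose the statement holds. Sum the last inequality, for both $G$ and $\Phi$, over a partition of $[1,A]$ into at most $A/\delta+1$ intervals of length at most $\delta$. This gives
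$$|y-\Phi(A)|\le2\delta+2\delta^2(A/\delta+1)$$
for every $\delta\in(0,1)$. So $y=\Phi(A)$.

Thus $\Phi$ is definable on $(1,\infty)$. It is restricted analytic on $[-1,1]$, and $\Phi(-t)=1-\Phi(t)$. The error function is therefore definable in $\mathbb R_{\rm an,exp}$, contradicting (F3). ∎
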